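# How Assortativity Limits the Extremal Index of Random Walk Sampling on Heavy-Tailed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the assortativity coefficient $r$ of a network constrains the extremal index (EI) $\theta$ of the degrees sampled by a stationary random walk. The question was left open by Avrachenkov, Markovich and Sreedharan. We consider sequences of undirected graphs in which the sampled degree $D$ satisfies $(\mathrm E D)^2=o(\mathrm E D^2)$ and a single EI holds at all rare thresholds, up to the largest degree. In this class the possible limiting pairs are exactly those with $0\le r\le1$ and $0\le\theta\le\Theta(r)$, where $\Theta$ is a concave function given by a variational formula. In particular,
$$\theta(1+\theta)\le 2(1-r^2),\qquad \theta\le 1-\frac{r^2}{\log 4},$$
and neither $2$ nor $\log4$ can be lowered. For capped Pareto degrees with tail index $0<\gamma<2$ we find the best constant in $\theta\le C_\gamma(1-r)$. The bivariate copula formula for the EI can hold at all rare thresholds only on the line $\theta=1-r$. The function $\Theta$ also gives the optimal form of Maz'ya's isocapacitary inequality for the normalized Laplacian of a finite weighted graph.

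**Key-words:** Network sampling, extremal index, assortativity, random walks on graphs, capacity.

## 1 Introduction

The degrees of neighboring nodes in a large network are usually dependent. The most common summary of this dependence is the assortativity coefficient [6], the Pearson correlation of the degrees at the two ends of a random edge. A crawler sees the dependence in another way: it meets nodes of large degree in clusters. Avrachenkov, Markovich and Sreedharan [1] proposed to measure this clustering by the extremal index (EI), and computed the EI from the bivariate copula under two mixing conditions. They closed with the problem of relating the EI to the assortativity coefficient.

Let $(G_k)$ be a sequence of finite connected simple graphs. Let $Y_1,Y_2,\dots$ be the stationary random walk on $G_k$ and let $d$ be the degree function. Write $D_t=d(Y_t)$, $D=D_1$, $\overline F(u)=\mathrm P(D>u)$ and $M_n=\max\{D_1,\dots,D_n\}$, suppressing the index $k$. The assortativity coefficient is $r_k=\mathrm{Corr}(D_1,D_2)$, and we say that $(G_k)$ has assortativity $r$ if $r_k\to r$. The usual definition of the EI takes the following form for graph sequences.

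**Definition 1.** The sequence $(G_k)$ has extremal index $\theta\in[0,1]$ if
$$\mathrm P(M_{n_k}\le u_k)\to e^{-\theta\tau}$$
whenever, along the sequence or a subsequence, $n_k\to\infty$ and $n_k\overline F(u_k)\to\tau\in(0,\infty)$.

The definition covers all rare thresholds, including those comparable to the largest degree. This matters because the largest degrees can determine $r$. We work in the following heavy-tailed regime.

**Condition (H).** $(\mathrm ED)^2=o(\mathrm ED^2)$. Equivalently, $s_2^2=o(s_1s_3)$, where $s_j=\sum_v d(v)^j$.

Condition (H) holds when the proportion of nodes of degree $j$ is of order $j^{-\gamma-2}$ up to a diverging cutoff, with $0<\gamma\le2$. Here $\gamma$ is the tail index of the sampled degree, and the simulations in [1] use $\gamma=1.2$. Without (H) there is no relation between $r$ and $\theta$ (Remark 3).

Van der Hofstad and Litvak [2] showed that in scale-free graphs with infinite third moment $r$ cannot have a negative limit and may miss strong dependence. We show that a positive $r$ still forces a definite amount of clustering. The EI has also been linked to geometric ergodicity [8], and it can be computed from the tail chain when the sampled values themselves form a suitable Markov chain [7, 9]. We know of no earlier bound in terms of $r$.

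### Our contributions

Under (H), the set of all pairs (assortativity, EI) is
$$\mathcal R=\{(r,\theta):0\le r\le1,\ 0\le\theta\le\Theta(r)\},$$
with $\Theta$ defined in (2) below. The upper bound (Proposition 2) needs no mixing condition, no regular variation and no random graph model. Every point of $\mathcal R$ is attained by connected simple graphs (Proposition 3). We bound $\Theta$ explicitly from both sides and find its asymptotics at both ends (Proposition 1). We also obtain the following.

- For capped Pareto degrees, the best constant in $\theta\le C_\gamma(1-r)$ is $2/(2-\gamma)$ for $0<\gamma\le1$ and $2\gamma$ for $1\le\gamma<2$ (Proposition 4).
- If the copula formula of [1] gives the EI at all rare thresholds, then $\theta=1-r$ (Proposition 5). The formula thus reaches only one line in $\mathcal R$.
- For the normalized Laplacian, the isocapacitary bound $\lambda_1\ge\kappa/4$ of [3, 5] improves to the optimal inequality $\kappa\le\Theta(1-\lambda_1)$ (Proposition 6).

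Section 2 studies $\Theta$ and proves the upper bound. Section 3 constructs the matching graphs. Section 4 gives applications, Section 5 gives numerical values, and Section 6 concludes.

## 2 Upper bound for the Extremal Index (EI)

### 2.1 Calculation of the boundary

Let $\mu(dx)=2x^{-3}dx$ on $(0,\infty)$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Let $\Phi$ be the set of measurable $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$, $\varphi=1$ on $(1,\infty)$ and $\|\varphi\|<\infty$. Put
$$e_\varphi(w)=\|\varphi-\varphi(w\,\cdot)\|^2,\qquad 0\le w\le1 .$$
Dilations are strongly continuous and $\|\varphi(w\,\cdot)\|=w\|\varphi\|$. Hence $e_\varphi$ is continuous, and
$$e_\varphi(w)\ge(1-w)^2\|\varphi\|^2\ge(1-w)^2. \tag{1}$$

For $0\le r\le1$, let $\mathcal N(r)$ be the set of positive measures $\nu$ on $[0,1]$ with $\int(1+w^2)\,d\nu=1$ and $\int2w\,d\nu=r$. The variable $w$ will be the ratio of the smaller to the larger degree on an edge. Define
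$$K(\nu)=\inf_{\varphi\in\Phi}\int e_\varphi\,d\nu,\qquad \Theta(r)=\max_{\nu\in\mathcal N(r)}K(\nu). \tag{2}$$
The functional $K$ is concave and weakly upper semicontinuous. By compactness the maximum is attained, and $\Theta$ is concave and upper semicontinuous, hence continuous on $[0,1]$. By (1), $K\ge1-r$ on $\mathcal N(r)$.

For $\nu\in\mathcal N(r)$ write
$$p=\int w^2d\nu,\qquad T(y)=\int_{[0,y)}w^2d\nu,\qquad T_0=T\,\mathbf 1_{(0,1]} .$$

**Claim 1.** *We have $K(\nu)\le1-2p-\|T_0\|^2$. If $r<1$, then also $K(\nu)\ge1-2p-\|T_0\|^2/(1-r)$.*

*Proof.* Write $\varphi=\mathbf 1_{(1,\infty)}+\xi$, with $\xi$ supported on $(0,1]$. Then
$$\langle\varphi,\varphi(w\,\cdot)\rangle=w^2+w^2\int_w^1\xi\,d\mu+\langle\xi,\xi(w\,\cdot)\rangle,$$
and therefore
$$\int e_\varphi\,d\nu=1-2p+\|\xi\|^2-2\langle\xi,T_0\rangle-2\int\langle\xi,\xi(w\,\cdot)\rangle\,d\nu .$$
The last subtracted term lies between $0$ and $r\|\xi\|^2$. For the upper bound take $\xi=T_0$, which is admissible because $T_0(y)\le y^2$. For the lower bound complete the square. ∎

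**Proposition 1.** *For $0\le r\le1$,*
$$\frac{2(1-r^2)}{1+\sqrt{1-r^2}}\ \le\ \Theta(r)\ \le\ \min\left\{\frac{\sqrt{9-8r^2}-1}{2},\ 1-\frac{r^2}{\log4}\right\}. \tag{3}$$
*Moreover, $\Theta(r)\sim4(1-r)$ as $r\to1$, and $\Theta(r)=1-r^2/\log4+O(r^3)$ as $r\to0$.*

*Proof.* By continuity we may assume $0<r<1$.

*Lower bound.* Choose $w\in(0,1)$ with $r=2w/(1+w^2)$, and take $\nu=\delta_w/(1+w^2)$. Let $\varphi\in\Phi$, $\psi=\varphi-\varphi(w\,\cdot)$ and $I=(1,1/w]$. The series $\sum_{j\ge0}\psi(w^j\cdot)$ converges to $\varphi$ in $L^2(\mu)$, and $\varphi=1$ on $I$. The intervals $w^jI$ are disjoint, so
$$\sqrt{1-w^2}=\|\mathbf 1_I\|\le\sum_{j\ge0}w^j\|\psi\mathbf 1_{w^jI}\|\le\frac{\|\psi\|}{\sqrt{1-w^2}} .$$
Thus $K(\nu)\ge(1-w^2)^2/(1+w^2)$, which is the left side of (3).

*First upper bound.* For $0<q<1$ take
$$\varphi(x)=(1-q)\sum_{j\ge0}q^j\,\mathbf 1\{x>q^{j/2}\}.$$
Since $\varphi(x)\le x^2$, this function belongs to $\Phi$. For $i\le j$, the intervals $(q^{i/2},q^{i/2}/w]$ and $(q^{j/2},q^{j/2}/w]$ meet in a set of $\mu$-measure $(q^{-i}-w^2q^{-j})_+$. Expanding the square gives
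$$e_\varphi(w)=(1-q)\sum_{l\in\mathbb Z}(q^{|l|}-w^2)_+=\sup_{n\ge0}\big[1+q-2q^{n+1}-(2n+1)(1-q)w^2\big].$$
The quantity $(1+3q)(1+w^2)$ exceeds the $n$th bracket by
$$2q(1+q^n)+2w^2\big(1+q+n(1-q)\big)\ \ge\ 4w\sqrt{q(1+q^n)\big(1+q+n(1-q)\big)} .$$
With $q=e^{-2x}$, the inequality $\tanh nx\le n\tanh x$ says that $(1+q^n)(1+q+n(1-q))\ge2(1+q)$. So the excess is at least $2w\sqrt{8q(1+q)}$. Integrating against $\nu\in\mathcal N(r)$, we get
$$K(\nu)\le1+3q-r\sqrt{8q(1+q)} .$$
The choice $2q+1=3/\sqrt{9-8r^2}$ gives the first upper bound. This bound and the lower bound are both asymptotic to $4(1-r)$ as $r\to1$.

*Second upper bound.* For $b>0$ let $\zeta_b(y)=(\min(y,2b)-b)_+$. Direct integration gives $\|\zeta_b\|^2=\log4-1$ and
$$w^2\int_w^\infty\zeta_b\,d\mu\ \ge\ 2w-b-\frac{w^2}{2b}.$$
Indeed, the difference of the two sides is $(w-b)^2/b$ for $w\le b$, zero on $[b,2b]$, and $(w-2b)^2/(2b)$ for $w\ge2b$. Integrate against $\nu$, whose total mass is $1-p$, and take $b^2=p/(2(1-p))$. This yields
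$$r\le\sqrt{2p(1-p)}+\langle T,\zeta_b\rangle\le\sqrt{2p(1-p)}+\|T\|\sqrt{\log4-1}.$$
Since $\|T\|^2=\|T_0\|^2+p^2$, the Cauchy–Schwarz inequality and Claim 1 give
$$\frac{r^2}{\log4}\le2p(1-p)+\|T\|^2\le2p+\|T_0\|^2\le1-K(\nu).$$

*Sharpness at $r=0$.* For $b\le1/2$ let $\nu(dw)=s\,w^{-2}dw$ on $[b,2b]$, where $s=2b/(1+2b^2)$. Then $\nu\in\mathcal N(r)$ with $r=s\log4$. Also $2p=s^2(1+2b^2)$ and $T=s\zeta_b$. By Claim 1,
$$1-K(\nu)\le s^2(1+2b^2)+\frac{s^2(\log4-1)}{1-r}=\frac{r^2}{\log4}+O(r^3).\qquad∎$$

The first upper bound is equivalent to $\Theta(1+\Theta)\le2(1-r^2)$, and it implies $\Theta(r)\le4(1-r)$. Since $\Theta$ is concave and $\Theta(r)<1=\Theta(0)$ for $r>0$, it is strictly decreasing.

### 2.2 The bound for graph sequences

For a stationary reversible chain with kernel $P$ and law $\pi$, put
$$\mathcal E(h)=\tfrac12\,\mathrm E\big(h(Y_1)-h(Y_2)\big)^2,\qquad \pi(h^2)=\mathrm E\,h(Y_1)^2 .$$

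**Claim 2.** *Let $(G_k)$ have EI $\theta$, and let $\varepsilon>0$. There is $\eta>0$ such that, for all large $k$,*
$$\mathcal E(h)+\varepsilon\,\pi(h^2)\ge(\theta-\varepsilon)\,\pi(A)$$
*for every set $A=\{d>u\}$ with $\pi(A)\le\eta$ and every function $h$ equal to $1$ on $A$.*

*Proof.* Assume $A\neq\emptyset$, and let $S=\min\{t\ge0:Y_{t+1}\in A\}$. For $\lambda>0$ put $z=1/(1+\lambda\pi(A))$ and $g(x)=\mathrm E[z^S\mid Y_1=x]$. Then $g=1$ on $A$ and $(I-zP)g=0$ off $A$. By reversibility, $g$ minimizes the form
$$\langle h,(I-zP)h\rangle_\pi=z\,\mathcal E(h)+(1-z)\,\pi(h^2)$$
among functions equal to $1$ on $A$. The minimum is $\langle1,(I-zP)g\rangle_\pi=(1-z)\mathrm Ez^S$. Dividing by $z$ gives
$$\mathcal E(h)+\lambda\pi(A)\,\pi(h^2)\ge\lambda\pi(A)\,\mathrm Ez^S .$$

Now $\mathrm P(S\ge n)=\mathrm P(M_n\le u)$. So whenever $k\to\infty$ and $\pi(A)\to0$, the variable $\pi(A)S$ converges in law to an exponential variable of rate $\theta$, or to $\infty$ if $\theta=0$. Hence $\mathrm Ez^S\to\theta/(\theta+\lambda)$ along every such sequence. Choose $\lambda$ with $\lambda\theta/(\theta+\lambda)>\theta-\varepsilon$, and then choose $\eta\le\varepsilon/\lambda$ small enough. ∎

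Let $f\ge0$ be a nonzero function of the state. Let $U$ be the larger of $f(Y_1)$ and $f(Y_2)$, and let $WU$ be the smaller. Define
$$\nu_f(B)=\frac{\mathrm E[U^2;\,W\in B]}{2\pi(f^2)} .$$
Then $\nu_f\in\mathcal N\big(1-\mathcal E(f)/\pi(f^2)\big)$. For $\varphi\in\Phi$, the substitutions $x=U/u$ and $x=f(Y_1)/u$ give
$$\int_0^\infty\mathcal E\big(\varphi(f/u)\big)\,2u\,du=\pi(f^2)\int e_\varphi\,d\nu_f,\qquad
\int_0^\infty\pi\big(\varphi(f/u)^2\big)\,2u\,du=\pi(f^2)\,\|\varphi\|^2. \tag{4}$$

**Proposition 2.** *Let $(G_k)$ satisfy (H) and have assortativity $r$ and EI $\theta$. Then every weak limit point $\nu$ of the measures $\nu_d$ lies in $\mathcal N(r)$ and satisfies $\theta\le K(\nu)$. In particular, $(r,\theta)\in\mathcal R$.*

*Proof.* By (H), $r_k=\mathrm E[D_1D_2]/\mathrm ED^2+o(1)$. So $r\ge0$ and $\nu\in\mathcal N(r)$.

Fix $\varphi\in\Phi$ and $\varepsilon>0$, and take $\eta$ from Claim 2. If $\overline F(u)>\eta$, then $u<\mathrm ED/\eta$ by Markov's inequality. Hence
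$$\int_{\{\overline F(u)>\eta\}}\overline F(u)\,2u\,du\le(\mathrm ED/\eta)^2=o(\mathrm ED^2). \tag{5}$$
At all other thresholds, apply Claim 2 to $h=\varphi(d/u)$ and integrate against $2u\,du$. The full integral $\int_0^\infty\overline F(u)\,2u\,du$ equals $\mathrm ED^2$, so (4) and (5) give
$$\int e_\varphi\,d\nu_d+\varepsilon\|\varphi\|^2\ge\theta-\varepsilon-o(1).$$
Pass to the limit along a subsequence with $\nu_d\to\nu$. Then let $\varepsilon\to0$ and take the infimum over $\varphi$. ∎

**Remark 1.** Integrating over level sets against $2u\,du$ is Maz'ya's device [5]; see [3, Lemma 3.1] for graphs. There it yields the factor $4$. Here we keep the whole ratio measure $\nu_f$ and then optimize over it. Only reversibility was used, so Proposition 2 holds for any stationary reversible Markov sampler and any nonnegative square-integrable characteristic satisfying (H), with $r$ the limiting lag-one correlation.

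## 3 Graphs with prescribed assortativity and EI

### 3.1 Description of the model

A *design* is a finite connected network with symmetric conductances $c(x,y)\ge0$, a root $o$, and labels $\ell\ge0$ with $\ell(o)=0$ and $\ell\not\equiv0$. Loops are allowed. Its states will become classes of nodes, and its labels will become degrees. Put
$$m(x)=\sum_yc(x,y),\qquad m(h^2)=\sum_xm(x)h(x)^2,\qquad \mathcal D(h)=\tfrac12\sum_{x,y}c(x,y)\big(h(x)-h(y)\big)^2 .$$
For a set $A$ not containing $o$, put
$$\mathrm{cap}(A)=\min\{\mathcal D(h):h=1\text{ on }A,\ h(o)=0\}.$$
By the Dirichlet principle [4, Chapter 2], $\mathrm{cap}(A)/m(o)$ is the probability that the chain with kernel $c(x,y)/m(x)$, started at $o$, reaches $A$ before returning to $o$.

We call a design *$\theta$-balanced* if
$$\mathrm{cap}(\ell>u)=\theta\,m(\ell>u)\qquad\text{for all }u\ge0 .$$
Its *correlation* is $R=1-\mathcal D(\ell)/m(\ell^2)$. When designs are glued at their roots, capacities, masses and energies add.

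#### 3.1.1 Graph generation

**Claim 3.** *(a) Take a finite irreducible reversible chain with rational kernel $P$ and positive rational labels $\ell$. Up to a constant factor, its stationary label sequence has the law of the sampled degree sequence of some connected simple graph.*

*(b) Suppose that $\theta_k$-balanced designs have correlations $R_k$, and that $(R_k,\theta_k)\to(r,\theta)$. Then some sequence of connected simple graphs satisfies (H) and has assortativity $r$ and EI $\theta$.*

*Proof.* (a) We use an equitable partition. Choose $\Delta$ so that $d_x=\Delta\ell(x)$ and $b_{xy}=d_xP(x,y)$ are even integers. Choose $Q$ so that the numbers $N_x=Q\pi(x)/d_x$ are integers exceeding every $d_y$. Reversibility gives $N_xb_{xy}=N_yb_{yx}$.

Take $N_x$ nodes of class $x$. Put a simple $b_{xx}$-regular graph inside class $x$, and a simple $(b_{xy},b_{yx})$-biregular graph between classes $x\ne y$. Keep any connected component. Every node of class $x$ has $b_{xy}$ neighbors of class $y$. So the classes visited by the stationary walk form a stationary chain with kernel $P$.

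(b) Fix the $k$th design, add a loop of conductance $\Lambda$ at $o$, and let $\Lambda\to\infty$. Then $\pi(o)\to1$. Hence $(\mathrm E\ell)^2/\mathrm E\ell^2\le\pi(\ell>0)\to0$, and the lag-one correlation of the labels tends to $R_k$.

Let $A$ be one of the finitely many nonempty sets $\{\ell>u\}$ with $u\ge0$, and let $S$ be its hitting time. Each step from $o$ begins an excursion that reaches $A$ with probability $\mathrm{cap}(A)/(m(o)+\Lambda)$. For the chain started at $o$, the time spent away from $o$ before $S$ is finite, and its law does not depend on $\Lambda$. Since $\pi(A)\sim m(A)/\Lambda$, the variable $\pi(A)S$ converges in law to an exponential variable of rate $\theta_k$. Therefore
$$\sup_n\big|\mathrm P(S\ge n)-e^{-\theta_kn\pi(A)}\big|\to0 .$$

Choose $\Lambda$ so that all these errors are below $1/k$. Replace the positive conductances by nearby rationals. Replace the labels by nearby positive rationals with the same order and the same ties. The moments and the laws of the hitting times depend continuously on these data, so the errors stay below $1/k$. Part (a) now gives $G_k$. Its thresholds with $0<\overline F(u)<1$ correspond exactly to the sets $A$ above. ∎

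### 3.2 Attainment of the whole region

**Proposition 3.** *For every $(r,\theta)\in\mathcal R$ there is a sequence of connected simple graphs that satisfies (H) and has assortativity $r$ and EI $\theta$.*

*Proof.* Let $\mathcal B$ be the closure of the set of pairs $(R,\theta)$ given by balanced designs. By Claim 3 it suffices to show that $\mathcal R\subset\mathcal B$.

*Step 1: the triangle $\theta\le1-r$.* Let $r\ge0$ and $0<\theta<1-r$. Take states $o,x,y$ with $\ell(x)=1$, $\ell(y)=0$ and
$$c(x,x)=r,\qquad c(x,o)=\theta,\qquad c(x,y)=1-r-\theta .$$
This design is $\theta$-balanced and has $R=r$. So the closed triangle lies in $\mathcal B$.

*Step 2: lattice measures.* Let $0<r<1$ and $a>1$. Let $\nu\in\mathcal N(r)$ be supported on $\{0,1,a^{-1},\dots,a^{-J}\}$, and put $\theta=K(\nu)$. By (1) and Claim 1, $0<\theta<1$. Define an infinite ladder on $\mathbb Z\cup\{o\}$ by $\ell(i)=a^i$ and
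$$c(i,i-j)=a^{-2i}\nu\{a^{-j}\}\ \ (j\ge1),\qquad c(i,i)=2a^{-2i}\nu\{1\},\qquad c(i,o)=a^{-2i}\nu\{0\}.$$
Then $m(i)=a^{-2i}$. Define $\mathrm{cap}_\infty$ as before, using functions $h:\mathbb Z\to[0,1]$ with $m(h^2)<\infty$.

For $\varphi\in\Phi$ and $x\in(1,a]$, put $h_x(i)=\varphi(xa^i)$. Splitting $(0,\infty)$ into the intervals $(a^i,a^{i+1}]$ gives
$$\int e_\varphi\,d\nu=\int_1^a\mathcal D(h_x)\,\mu(dx),\qquad\|\varphi\|^2=\int_1^am(h_x^2)\,\mu(dx).$$
Almost every $h_x$ is admissible for the set $[0,\infty)$. Conversely, every admissible $h$ comes from a step function $\varphi$. Hence $K(\nu)=(1-a^{-2})\,\mathrm{cap}_\infty[0,\infty)$. By translation,
$$\mathrm{cap}_\infty[i,\infty)=\theta\,m[i,\infty)\qquad(i\in\mathbb Z). \tag{6}$$

Now identify all states outside $\{1,\dots,L\}$ with $o$. The result is connected because $r<1$. Put $A_i=\{i,\dots,L\}$, with $A_{L+1}=\emptyset$, and
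$$\epsilon_i=\mathrm{cap}(A_i)-\mathrm{cap}(A_{i+1})-\theta a^{-2i}.$$
Since $\mathrm{cap}(A)\le m(A)$, the numbers $a^{2i}\epsilon_i$ are bounded uniformly in $i$ and $L$.

These numbers also tend to $0$ as $\min(i,L-i)\to\infty$. To see this, translate $i$ to $0$. An admissible function for the infinite problem becomes admissible for the finite one when it is set to zero outside the window. In the other direction, it suffices to add the indicator of the states above the window. The first change tends to $0$ in $L^2(m)$ for each fixed function, and the second does so uniformly. Since $\mathcal D(h)\le2m(h^2)$, the rescaled finite capacities converge to those in (6). It follows that
$$\sum_{i=1}^La^{2i}|\epsilon_i|=o(L).$$

For each $i$ with $\epsilon_i\ne0$, add a state with label $a^i$ and mass $m_i'=2|\epsilon_i|/\min(\theta,1-\theta)$. Join it to $o$ with conductance $\theta m_i'-\epsilon_i\in(0,m_i')$, and put the rest of its mass on a loop. The resulting design is exactly $\theta$-balanced.

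The new states contribute $o(L)$ to $m(\ell^2)$ and to $\mathcal D(\ell)$, and the two ends of the ladder contribute $O(1)$. Thus
$$m(\ell^2)=L+o(L),\qquad\mathcal D(\ell)=L\int(1-w)^2d\nu+o(L)=(1-r)L+o(L).$$
Therefore $(r,K(\nu))\in\mathcal B$.

*Step 3: general measures.* Let $\nu\in\mathcal N(r)$ with $0<r<1$. Choose lattices as in Step 2 that are $1/n$-dense in $[0,1]$, and round each $w$ to a nearest lattice point $w_n$. After multiplication by a factor tending to $1$, the image of $\nu$ is a measure $\nu_n\in\mathcal N(r_n)$ with $r_n\to r$. Upper semicontinuity gives $\limsup K(\nu_n)\le K(\nu)$.

For the reverse inequality, take $\varphi_n\in\Phi$ with $\int e_{\varphi_n}d\nu_n\le K(\nu_n)+1/n$. By (1), $(1-r_n)\|\varphi_n\|^2\le2$. So every subsequence has a further subsequence along which $\varphi_n$ converges weakly to some $\varphi\in\Phi$. For each $w$, the functions $\varphi_n(w_n\cdot)$ then converge weakly to $\varphi(w\,\cdot)$. For $w=0$ this holds because their norms tend to $0$. For $w>0$ it follows from the identity
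$$\langle\varphi_n(w_n\cdot),\psi\rangle=w_n^2\langle\varphi_n,\psi(\cdot/w_n)\rangle$$
and the strong continuity of dilations. Hence $\liminf e_{\varphi_n}(w_n)\ge e_\varphi(w)$, and Fatou's lemma gives $\liminf K(\nu_n)\ge K(\nu)$.

Thus $K(\nu_n)\to K(\nu)$, and $(r,K(\nu))\in\mathcal B$.

Finally, join the measure $(1-r)\delta_0+(r/2)\delta_1$ to a maximizer in (2) by a segment. At the first endpoint $K=1-r$, by Claim 1. Along the segment $K$ is concave and upper semicontinuous, hence continuous. It therefore takes every value in $[1-r,\Theta(r)]$. Together with Step 1, this covers $\mathcal R$. ∎

**Remark 2.** The ladder is a reversible instance of the random walk tail chain of [7, 9]. The examples can also be given any power-law exponent, up to constant factors. Glue copies of one design, multiplying the labels of the $j$th copy by $2^{-j}$ and its conductances by $2^{\gamma j}$. This preserves $\theta$ and $R$, and gives $m(\ell>u)\asymp u^{-\gamma}$ over an arbitrarily long range. The construction does not keep the mean degree bounded.

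**Remark 3.** Condition (H) cannot be dropped. Take rational $r\in(-1,1)$ and $\theta\in(0,1)$. Let $Z$ be the chain on $\{0,1\}$ that leaves $0$ with probability $1/k$ and leaves $1$ with probability $\theta$. Let $Z'$ be an independent symmetric chain on $\{1,2\}$ with lag-one correlation $r$. Use the label $3$ when $Z=1$ and the label $Z'$ otherwise. The only rare level set is $\{Z=1\}$. It has probability asymptotic to $1/(k\theta)$ and is entered at rate $1/k$. So Claim 3(a) gives graphs with assortativity $r$ and EI $\theta$.

### 3.3 Extremal Index for capped Pareto degrees

The constant $4$ in $\theta\le4(1-r)$ can be lowered when the shape of the tail is known exactly. Let $d_*$ be the largest degree and let $q_*=\mathrm P(D=d_*)$. The next condition describes a Pareto variable capped at $d_*$, as in a network that limits the number of contacts.

**Condition (P$_\gamma$), $0<\gamma<2$.** We have $\overline F(xd_*)/q_*\to x^{-\gamma}$ for $0<x<1$, and $\mathrm ED^2/(q_*d_*^2)\to2/(2-\gamma)$.

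**Proposition 4.** *Let $(G_k)$ satisfy (H) and (P$_\gamma$) and have assortativity $r$ and EI $\theta$. Then*
$$\theta\le C_\gamma(1-r),\qquad C_\gamma=\begin{cases}2/(2-\gamma),&0<\gamma\le1,\\ 2\gamma,&1\le\gamma<2.\end{cases}$$
*For each $\gamma$, no smaller constant is valid.*

*Proof.* Let $f=d/d_*$. Then
$$\mathcal E(f)=(1-r+o(1))\,\pi(f^2),\qquad q_*=(1-\gamma/2+o(1))\,\pi(f^2).$$
Also $q_*\le\pi(f)\le\pi(f)^2/\pi(f^2)\to0$. Put $\beta=\max(1,\gamma)$ and
$$h_u=\min(f/u,1)^\beta,\qquad\omega(du)=\beta^{-2}\big[2(\beta-1)u\,du+\delta_1(du)\big]\quad\text{on }(0,1].$$
Regard $x\mapsto(\min(x/u,1)^\beta)_{0<u\le1}$ as a curve in $L^2(\omega)$. It starts at $0$ and has unit speed on $(0,1)$, because
$$\beta^2x^{2\beta-2}\int_{(x,1]}u^{-2\beta}\,\omega(du)=1 .$$
Hence $\int\mathcal E(h_u)\,d\omega\le\mathcal E(f)$ and $\int\pi(h_u^2)\,d\omega\le\pi(f^2)$.

Apply Claim 2 to $h_u$, with $A_u=\{f>u\}$ for $u<1$ and $A_1=\{f=1\}$, and integrate against $\omega$. Thresholds that are not rare are negligible by (5), and
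$$\int\pi(A_u)\,d\omega=\beta^{-2}\big[(\beta-1)\pi(f^2)+q_*\big].$$
In the limit we obtain $\theta\beta^{-2}(\beta-\gamma/2)\le1-r$, which is the stated bound.

For sharpness, let $\beta>\gamma$ now be arbitrary. Fix $a>1$ and a small $\sigma>0$, and put $\rho=\sigma(a^{\beta-\gamma}-1)/(1-a^{-\gamma})$. Take states $0,\dots,L$ with masses determined by $m\{0,\dots,j\}=a^{\gamma j}$, and set
$$c(i,i+1)=\frac{\sigma a^{\gamma i}}{1-a^{-\beta}}\quad(i<L),\qquad c(i,o)=\rho\,m(i)+\sigma a^{\gamma L}\mathbf 1\{i=L\}.$$
Loops carry the remaining mass. This is possible for small $\sigma$, uniformly in $L$.

The function $i\mapsto a^{-\beta i}$, extended by $0$ at the root, is harmonic at $1,\dots,L$. So the minimizer for the set $\{0,\dots,j\}$ is $\min(1,a^{-\beta(i-j)})$. Summing the current that leaves this set gives
$$\mathrm{cap}\{0,\dots,j\}=(\rho+\sigma)a^{\gamma j}.$$
Give the states labels $\ell(0)=1$ and $\ell(i)=ta^{-i}$ for $i\ge1$, where $t\in[1,a)$. The design is then balanced with $\theta=\rho+\sigma$.

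Glue $L$ such designs, dividing all conductances by $L$. Let $t$ run through $L$ equally spaced quantiles of the density proportional to $t^{-\gamma-1}$ on $[1,a)$. Then $m(\ell=1)=1$. As $L\to\infty$, we have $m(\ell>x)\to x^{-\gamma}$ for $0<x<1$, and $m(\ell^2)\to2/(2-\gamma)$. Since $\ell(i)-\ell(i+1)\le(a-1)a^{-i}$ in each copy,
$$\mathcal D(\ell)\le\rho\,m(\ell^2)+\frac{\sigma(a-1)^2}{(1-a^{-\beta})(1-a^{\gamma-2})}+o(1).$$
Pass to a subsequence on which the correlations converge, and apply Claim 3(b) with perturbations small enough to preserve these limits. The resulting graphs satisfy (H) and (P$_\gamma$), have EI $\rho+\sigma$, and obey
$$1-r\le\rho+\frac{\sigma(2-\gamma)(a-1)^2}{2(1-a^{-\beta})(1-a^{\gamma-2})}.$$
Letting $a\downarrow1$, we see that any valid constant is at least
$$\frac{\beta/\gamma}{(\beta-\gamma)/\gamma+1/(2\beta)}=\frac{2\beta^2}{2\beta(\beta-\gamma)+\gamma}.$$
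This tends to $C_\gamma$ as $\beta\downarrow\max(1,\gamma)$. ∎

## 4 Applications of the bound

### 4.1 Relation to the copula formula

Proposition 1 of [1] states that, under the mixing conditions $D(u_n)$ and $D''(u_n)$,
$$\theta=C'(1,1)-1=\lim\mathrm P(D_2\le u\mid D_1>u).$$
Here $C'$ is the derivative of the bivariate copula along the diagonal. Under (H), this identity is very restrictive.

**Proposition 5.** *Under the assumptions of Proposition 2, suppose that $\mathrm P(D_2\le u_k\mid D_1>u_k)\to\theta$ whenever $0<\overline F(u_k)\to0$ along a subsequence. Then $\theta=1-r$.*

*Proof.* Let $\nu$ be a limit point of $\nu_d$. By the assumption and (5),
$$2\,\mathrm ED^2\int w^2d\nu_d=\int_0^\infty\mathrm P(D_1>u,D_2>u)\,2u\,du=(1-\theta+o(1))\,\mathrm ED^2 .$$
So $\theta=1-2p$. Proposition 2 and Claim 1 give $\theta\le1-2p-\|T_0\|^2$. Hence $T_0=0$ almost everywhere, which means that $\nu$ is carried by $\{0,1\}$. Then $r=2\nu\{1\}=2p$. ∎

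Thus, in this regime, whenever the copula gives the correct EI, the assortativity coefficient already gives it. The formula fails for every graph sequence in Proposition 3 with $\theta\ne1-r$.

### 4.2 Relation to first hitting time

Under the assumptions of Proposition 2, let $S$ be the hitting time of $\{d>u_k\}$, where $0<\overline F(u_k)\to0$. The exponential limit in Claim 2 and Fatou's lemma give
$$\liminf\ \overline F(u_k)\,\mathrm ES\ \ge\ \frac1{\Theta(r)}\ \ge\ \frac1{4(1-r)} .$$
For independent samples from the same marginal, the left side equals $1$.

The same bound holds for the random walk with jumps studied in [1], provided that it has an EI and that its parameter $\alpha$ is at most a constant times the mean degree. This sampler is reversible: it adds conductance $\alpha/N$ between every pair of the $N$ nodes. We have $\alpha=O(s_1/N)=O(s_2/s_1)$. So the jumps add $O(s_2)$ to the unnormalized first moment of $D$. They add at most $\alpha s_2=o(s_3)$ to the unnormalized second and mixed moments. Both (H) and the limit $r$ are preserved, and Remark 1 applies.

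In particular, the lower bound $\theta\ge1-c$ given in [1] for PageRank with damping factor $c$ has no positive counterpart for this sampler as $r\to1$.

### 4.3 Relation to the isocapacitary inequality

For a finite rooted network as in Section 3.1, put
$$\lambda_1=\min_{f(o)=0,\ f\ne0}\frac{\mathcal D(f)}{m(f^2)},\qquad\kappa=\min_{A\ne\emptyset,\ o\notin A}\frac{\mathrm{cap}(A)}{m(A)} .$$
Hua, Münch and Wang [3, Theorem 1.1], following Maz'ya, prove $\kappa/4\le\lambda_1\le\kappa$ for arbitrary vertex weights. For the normalized weights $m(x)=\sum_yc(x,y)$, the lower bound has the following optimal form.

**Proposition 6.** *We have $\kappa\le\Theta(1-\lambda_1)$. In particular,*
$$\lambda_1\ge1-\sqrt{1-\kappa(1+\kappa)/2}>\kappa/4 .$$
*For every $r\in(0,1)$ there are networks, with loops allowed, for which $(1-\lambda_1,\kappa)$ is arbitrarily close to $(r,\Theta(r))$.*

*Proof.* Let $f\ge0$ attain $\lambda_1$, so that $\nu_f\in\mathcal N(1-\lambda_1)$. For $\varphi\in\Phi$ we have $\kappa\,m(f>u)\le\mathcal D(\varphi(f/u))$. Integrating and using (4) gives $\kappa\le K(\nu_f)$. The explicit bound follows from (3).

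For sharpness, use Step 3 of Proposition 3 to choose a lattice measure $\nu\in\mathcal N(r')$ with $(r',K(\nu))$ close to $(r,\Theta(r))$. Take its truncated ladder, without the added states. Testing with $\ell$ gives $\lambda_1\le1-r'+o(1)$ as $L\to\infty$.

Capacity is submodular, because $\mathcal D(g\vee h)+\mathcal D(g\wedge h)\le\mathcal D(g)+\mathcal D(h)$. So for $i\in A\subset\{1,\dots,L\}$, equation (6) gives
$$\mathrm{cap}_\infty\big(A\cap[i,\infty)\big)-\mathrm{cap}_\infty\big(A\cap(i,\infty)\big)\ \ge\ \mathrm{cap}_\infty[i,\infty)-\mathrm{cap}_\infty(i,\infty)=K(\nu)\,m(i).$$
Summing over $i\in A$ yields $\mathrm{cap}(A)\ge\mathrm{cap}_\infty(A)\ge K(\nu)m(A)$. Thus $K(\nu)\le\kappa\le\Theta(1-\lambda_1)$. Since $\Theta$ is continuous and strictly decreasing, both coordinates are close to the required values. ∎

## 5 Numerical values

Table 1 evaluates the bounds (3), rounded outward. For example, under the assumptions of Proposition 2 with $r=0.9$, the walk asymptotically needs at least $3.4$ times as long as independent sampling to reach a rare degree level.

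| $r$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| lower bound on $\Theta(r)$ | 0.9924 | 0.9314 | 0.8038 | 0.5950 | 0.2646 | 0.0348 |
| upper bound on $\Theta(r)$ | 0.9928 | 0.9351 | 0.8197 | 0.6270 | 0.2938 | 0.0384 |

*Table 1: The largest EI compatible with assortativity $r$ under (H).*

## 6 Conclusions

We have determined which extremal indices are compatible with a given assortativity coefficient, for graph sequences that satisfy (H) and have one EI at all rare thresholds. Assortativity gives the sharp upper bound $\Theta(r)$ and no positive lower bound. The copula formula can hold only on the line $\theta=1-r$.

Three questions remain. We have no closed form for $\Theta$ between its endpoints. Under (P$_\gamma$) we have found the best linear bound, but not the whole region. We have also not determined the region for graphs with a fixed limiting degree distribution.
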